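# A short proof of the convergence rate of the cyclic Kaczmarz algorithm under noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen stated an error bound for one cycle of the Kaczmarz algorithm with noisy measurements. The bound is false as printed. We derive in a few lines a bound with the same contraction factor, which implies what the original argument gives once repaired. The same identities then give the printed inequality with four corrections, each of which is necessary. No hypothesis is added, and equality can occur for every number of rows.

## 1. Introduction

Let $A$ be a real $m\times d$ matrix with nonzero rows $a_1,\dots,a_m$, and let $x^*$ be the only solution of $Ax=b$. When each measurement $b_i$ is replaced by $b_i+\epsilon_i$, the cyclic Kaczmarz algorithm [**4**] starts from an arbitrary $x^{(0)}$ and computes

$$
x^{(k+1)}=x^{(k)}+\frac{b_{i(k)}+\epsilon_{i(k)}-\langle a_{i(k)},x^{(k)}\rangle}{\|a_{i(k)}\|^2}\,a_{i(k)},\qquad i(k)=(k \bmod m)+1. \tag{1.1}
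$$

Here $\|\cdot\|$ is the Euclidean norm, and the perturbed system may be inconsistent. Rates will be expressed through the unperturbed hyperplanes $H_i=\{x:\langle a_i,x\rangle=b_i\}$ and the constant

$$
\mu=\inf_{x\ne x^*}\frac{\max_i \operatorname{dist}(x,H_i)}{\|x-x^*\|}\in(0,1]. \tag{1.2}
$$

The main result of Chen [**1**, Theorem 3.2] says that $m$ consecutive steps contract the squared error by $m/(m+\mu^2)$, up to an explicit noise term. The factor is valid, but the printed noise term is too small, so the literal statement cannot be proved. Section 2 reviews earlier work and gives a counterexample together with the corrected inequality.

The first contribution of this note is the short proof of Theorem 3.1. That theorem is at least as strong as the repaired outcome of the argument in [**1**], and its noise term does not involve the iterates. The second is Theorem 3.2, which proves the corrected inequality in the shape stated in [**1**]. This takes an additional argument, because one step of the original proof fails. Both proofs are self-contained.

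## 2. Connection with earlier estimates

### 2.1. Exact measurements

Mandel [**7**] obtained the factor $1-\mu^2/m$ per cycle from his analysis of the relaxation method. Iusem and De Pierro [**3**] proved a rate for Hildreth's algorithm which corresponds to $m/(m+\mu^2)$ here. Chen adapted their technique, in which the decrease of the error over a cycle is compared with the distance to the farthest hyperplane. We keep that outline. More recently, Yu and Diakonikolas [**9**] gave tight noise-free bounds in terms of the matrix of one cycle.

### 2.2. Noisy measurements

Needell [**8**] analyzed the randomized algorithm under noise, using the orthogonality of the noise displacement to the unperturbed hyperplane. We borrow this observation. The resulting one-step identity also appears in Kang and Zhou [**5**, (2.16)]. For other kinds of estimates for the cyclic algorithm, see Elfving, Hansen and Nikazad [**2**] and Kang [**6**].

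The closest work is [**1**, Theorem 3.2], which asserts

$$
\begin{aligned}
(m+\mu^2)\|x^{(k+m)}-x^*\|^2\le{}& m\|x^{(k)}-x^*\|^2-m\sum_{l=1}^m\frac{\epsilon_l^2}{\|a_l\|^2}\\
&+2m\sum_{l=k}^{k+m-1}\frac{\epsilon_{i(l)}\|x^{(l)}\|}{\|a_{i(l)}\|}+\Big\|\sum_{l=1}^m\frac{\epsilon_l}{\|a_l\|^2}a_l\Big\|^2 .
\end{aligned}\tag{2.1}
$$

The corrected inequality is

$$
\begin{aligned}
(m+\mu^2)\|x^{(k+m)}-x^*\|^2\le{}& m\|x^{(k)}-x^*\|^2-m\sum_{l=1}^m\frac{\epsilon_l^2}{\|a_l\|^2}\\
&+2m\sum_{l=k}^{k+m-1}\frac{|\epsilon_{i(l)}|\,\|x^{(l+1)}-x^*\|}{\|a_{i(l)}\|}+m\Big\|\sum_{l=1}^m\frac{\epsilon_l}{\|a_l\|^2}a_l\Big\|^2 .
\end{aligned}\tag{2.2}
$$

The middle sum now has an absolute value, the index $l+1$, and centering at $x^*$. The last term has a factor $m$.

EXAMPLE 2.1. Let $d=1$, $m\ge2$, $k=0$, and take

$$
a_i=1,\qquad b_i=x^*=x^{(0)},\qquad \epsilon=(-1,\dots,-1,m).
$$

Then $\mu=1$ and $x^{(l)}=x^*+\epsilon_l$ for $1\le l\le m$. For $m=2$ and $x^*=0$, inequality (2.1) reads $12\le-1$.

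For every $m\geq 2$, the middle sum in (2.2) equals $m^2+m-1$, and both sides of (2.2) equal $(m+1)m^2$. Undoing any one correction makes the right side strictly smaller:

- Without the absolute value, the middle sum is $m^2-m+1$.
- Without the shift of index, it is $2m-2$.
- Without the centering, it is $m^2-1$ when $x^*=-m$.
- The last norm equals $1$, so no coefficient below $m$ can be used there.

Thus all four corrections are necessary. For $m=1$, any noise gives equality in (2.2) when $x^{(k)}=x^*$.

## 3. Convergence rate under noise

### 3.1. A short proof

Fix $k\ge0$ and write $e_l=x^{(k+l)}-x^*$. For $1\le l\le m$ and $i=i(k+l-1)$, put

$$
u_l=\pm\frac{a_i}{\|a_i\|},\qquad \eta_l=\frac{|\epsilon_i|}{\|a_i\|},
$$

with the sign chosen so that $\eta_lu_l=\epsilon_ia_i/\|a_i\|^2$. Let $s_j=\sum_{l=j}^m\eta_lu_l$, so that $s_1$ is the vector in the last term of (2.2). Every row occurs once in the cycle, so (1.2) says that

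$$
\text{for each } z\in\mathbb R^d \text{ there is a } j \text{ with } \mu\|z\|\le|\langle u_j,z\rangle|. \tag{3.1}
$$

THEOREM 3.1. *For any noise and any $k\geq 0$, the iterates of* (1.1) *satisfy*

$$
\|e_m\|^2\le\frac{m}{m+\mu^2}\Big(\|e_0\|^2+\sum_{l=1}^m\eta_l^2+\max_j\|s_j\|^2\Big).
$$

PROOF. Step $l$ replaces the coordinate $t_l=\langle u_l,e_{l-1}\rangle$ of the error by $\eta_l$:

$$
e_{l-1}=v_l+t_lu_l,\qquad e_l=v_l+\eta_lu_l,\qquad v_l\perp u_l. \tag{3.2}
$$

By Pythagoras and telescoping,

$$
\|e_n\|^2+\sum_{l=1}^n t_l^2=\|e_0\|^2+\sum_{l=1}^n\eta_l^2,\qquad 1\le n\le m. \tag{3.3}
$$

Choose $j$ by (3.1) with $z=e_m$. Using $v_j\perp u_j$, and then Cauchy–Schwarz for a sum of at most $m$ vectors, we get

$$
\mu^2\|e_m\|^2\le\|e_m-v_j\|^2=\Big\|s_j-\sum_{l>j}t_lu_l\Big\|^2\le m\Big(\|s_j\|^2+\sum_{l=1}^m t_l^2\Big). \tag{3.4}
$$

Substituting for $\sum t_l^2$ from (3.3) proves the theorem. □

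Since $\eta_l\le\|e_l\|$ by (3.2), we have $\eta_l^2\le 2\eta_l\|e_l\|-\eta_l^2$. Theorem 3.1 therefore implies

$$
\|e_m\|^2\le\frac{m}{m+\mu^2}\Big(\|e_0\|^2-\sum_{l=1}^m\eta_l^2+2\sum_{l=1}^m\eta_l\|e_l\|+\max_j\|s_j\|^2\Big). \tag{3.5}
$$

This is the bound that the argument of [**1**] yields after repair (see Section 3.2). There, the noise is separated from each iterate by a reverse triangle inequality, and the resulting cross terms are carried through the proof. The exact identity (3.3) removes that step, and (3.4) replaces the chain of estimates [**1**, (3.8)–(3.9)].

Theorem 3.1 can also be iterated directly. From $\|s_j\|^2\le m\sum_l\eta_l^2$ and a geometric series,

$$
\|x^{(Nm)}-x^*\|^2\le\Big(\frac{m}{m+\mu^2}\Big)^N\|x^{(0)}-x^*\|^2+\frac{m(m+1)}{\mu^2}\sum_{i=1}^m\frac{\epsilon_i^2}{\|a_i\|^2}.
$$

### 3.2. The bound with the full noise sum

Inequality (2.2) is (3.5) with $\|s_1\|$ in place of $\max_j\|s_j\|$. The last line of [**1**, (3.8)] passes from a partial sum to the full sum and concludes, in our notation, that

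$$
\mu\|e_m\|\le\sum_{l\ge2}|t_l|+\|s_1\|.
$$

Cancellation in $s_1$ makes this false. For small $\theta>0$, take $m=2$, $k=0$, $b=0$, and

$$
a_1=(1,0),\quad a_2=(\cos\theta,\sin\theta),\quad x^{(0)}=(-\sin\theta,\cos\theta),\quad \epsilon=(-\sin\theta,\ \sin\theta\cos\theta).
$$

Then $t_2=0$ and $\|s_1\|=\sin^2\theta$, whereas $\|e_2\|\ge1$ and $\mu=\sin(\theta/2)$.

Nevertheless (2.2) is true. Extra work is needed only when some iterate lies within $2\eta_l$ of the solution.

THEOREM 3.2. *For any noise and any $k\ge0$, the iterates of* (1.1) *satisfy* (2.2).

PROOF. Let $T=\sum_{l=1}^m t_l^2$ and $\delta_l=\|e_l\|-\eta_l\ge0$. By (3.3), inequality (2.2) is equivalent to

$$
\mu^2\|e_m\|^2\le mD,\qquad\text{where } D=\|s_1\|^2+T+2\sum_{l=1}^m\eta_l\delta_l. \tag{3.6}
$$

For $1\le j\le n\le m$, (3.2) writes $e_n-v_j$ as a sum of $m$ vectors,

$$
e_n-v_j=s_1-\sum_{l<j}\eta_lu_l-\sum_{j<l\le n}t_lu_l-\sum_{l>n}\eta_lu_l .
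$$

Hence

$$
\|e_n-v_j\|^2\le m\Big(\|s_1\|^2+T+\sum_{l<j}\eta_l^2+\sum_{l>n}\eta_l^2\Big). \tag{3.7}
$$

If $\eta_l\le\delta_l$ for all $l$, then (3.6) follows from (3.7) with $n=m$ and $j$ as in (3.4). If $d=1$, then $v_1=0$, and (3.6) follows from (3.7) with $n=m$ and $j=1$.

Otherwise $m\ge d\ge2$, and there is a last index $n$ with $\eta_n>\delta_n$. Write

$$
\eta=\eta_n,\qquad \delta=\delta_n,\qquad U=\sum_{l>n}\eta_l^2,\qquad W=\|s_1\|^2+T+U+2\eta\delta .
$$

The choice of $n$ gives $W+U\le D$, and (3.3) gives $\|e_m\|^2\le\|e_n\|^2+U$. Since $\mu\le1$, it suffices to show that $\mu^2\|e_n\|^2\le mW$.

*Case 1: $\|e_0\|<2\delta$.* We have $\|e_n\|=\eta+\delta$ and $\|v_1\|\le\|e_0\|$, so $\|e_n-v_1\|>\eta-\delta>0$. By (3.7) with $j=1$, and because $m\ge2$,

$$
\|e_n\|^2=(\eta-\delta)^2+4\eta\delta\le m(W-2\eta\delta)+4\eta\delta\le mW .
$$

*Case 2: $\|e_0\|\ge2\delta$.* We have $\|v_n\|^2=\|e_n\|^2-\eta^2=2\eta\delta+\delta^2\le W+\delta^2$. By (3.3),

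$$
\|s_1\|^2+\sum_{l\ne n}\eta_l^2\le\|s_1\|^2+U+T+\|v_n\|^2-\|e_0\|^2\le W-3\delta^2 .
$$

Applying (3.1) to a unit vector orthogonal to $u_n$ gives a $j$ with $\langle u_j,u_n\rangle^2\le1-\mu^2$. Thus $1+\sum_{l\ne n}\langle u_l,u_n\rangle^2\le m-\mu^2$, and Cauchy–Schwarz yields

$$
\eta^2=\Big(\langle s_1,u_n\rangle-\sum_{l\ne n}\eta_l\langle u_l,u_n\rangle\Big)^2\le(m-\mu^2)(W-3\delta^2).
$$

Therefore

$$
\mu^2\|e_n\|^2\le\eta^2+\mu^2\|v_n\|^2\le mW-(3m-4\mu^2)\delta^2\le mW. \qquad\square
$$
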